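# From Scenario Sets to Scenario Trees of Almost the Same Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K\ge3$ scenarios be given, and let the distance between paths be the $\ell_r$-norm of arbitrary stagewise metrics. For $1/\log K\le\delta\le1$ we construct, deterministically and in polynomial time, a tree with at most $K^{1+\delta}$ scenarios and a nonanticipative rule that assigns paths to it. Every path within distance $\varepsilon$ of a given scenario is reproduced with error at most $C((1+\log\log K)/\delta)^{1+1/r}\varepsilon$, whatever the number of stages and the dimension. The exponent $1+1/r$ of $1/\delta$ is optimal. We also derive estimates for mean errors and, under stability assumptions, for optimal values of multi-stage stochastic programs.

## 1 Introduction

A multi-stage stochastic program is usually solved after replacing its input process $\xi=(\xi_t)_{t=1}^T$ by a process with finitely many paths. This involves two tasks. First, one needs scenarios that are close to the paths of $\xi$. Second, one needs a tree in which the node reached at time $t$ is determined by the observations up to that time. The first task is the subject of quantization theory (Graf and Luschgy 2000). We ask how much the second adds to it.

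Heitsch and Römisch (2009, 2011) start from a set of scenarios and bundle them stage by stage. They control the resulting $L_r$-error by tolerances, and they prove convergence of $\xi$-adapted discretizations. They do not compare the size of the tree with the number of scenarios that would suffice without tree structure.

The two obvious rules give no useful comparison. Assigning a path to the nearest of $K$ scenarios uses its future. Choosing the nearest scenario value at each stage is nonanticipative, but may produce $K^T$ scenarios. Related quantitative results include

- stagewise quantization trees with nested distance $\varepsilon$ and of order $\varepsilon^{-dT}$ scenarios, for $\mathbb R^d$-valued processes with Lipschitz kernels (Pflug and Pichler 2026), and empirical trees on grids (Backhoff et al. 2022),
- logarithmic rates for diffusions in a relaxed adapted Wasserstein distance, which can be slower than the ordinary quantization rates (He and Yuan 2026),
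- causal source codes (Neuhoff and Gilbert 1982), including deterministic quantizers with bounded error at each time (Cont and Heidari 2026),
- universal scalar quantization with a bounded loss of entropy per stage (Ziv 1985), which corresponds to a factor exponential in $T$ in the number of scenarios.

We show that $K$ arbitrary scenarios can be turned into a tree with $K^{1+\delta}$ scenarios. For fixed $\delta$, the error on their $\varepsilon$-neighborhood exceeds $\varepsilon$ only by a power of $\log\log K$. The estimate holds for each path in that neighborhood, so it needs no assumption on the distribution and applies to paths that were not available when the tree was built. For the error exponents $r<\infty$ used in stochastic programming, we know of no earlier pathwise result of this kind.

Two ingredients come from other fields. Splitting a set into overlapping parts, subject to an inequality between powers of their sizes, is due to Indyk (2001, 2002), who used it together with ball growing for nearest neighbor search. For $r=\infty$ our method is essentially a time-ordered version of his. Andoni et al. (2009) treat nearest neighbor search for sums of metrics, where the whole query is known in advance. Reducing the weight of a candidate instead of deleting it goes back to Berlekamp (1968) and Littlestone and Warmuth (1994). The new part is a hierarchy of time windows, defined by the decay of the total weight, which prevents errors from accumulating over time.

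Section 2 states the main result and proves a lower bound. Section 3 contains the algorithm and its analysis. Mean errors are treated in Section 4 and optimal values in Section 5.

To fix the setting, let $(\Xi_t,d_t)$, $t=1,\dots,T$, be pseudometric spaces, $\Xi=\Xi_1\times\dots\times\Xi_T$, and $r\in[1,\infty]$. With $|\cdot|_r$ denoting the $\ell_r$-norm and $1/\infty=0$, put
$$D(z,z')=\big|(d_t(z_t,z'_t))_{t=1}^T\big|_r .$$
A *tree map* is a Borel map $\varphi:\Xi\to\Xi$ with finite range such that $\varphi_t(z)$ depends only on $z_1,\dots,z_t$. Its values are its scenarios, and $|\varphi|$ is their number. For every $\Xi$-valued process $\xi$, the process $\varphi(\xi)$ is a $\xi$-adapted scenario tree. Logarithms are natural.

## 2 Scenario Sets and Tree Maps

Given scenarios $c^1,\dots,c^K\in\Xi$, we write $\operatorname{dist}(z)=\min_jD(z,c^j)$.

**Theorem 1** *There is an absolute constant $C\ge1$ with the following property. Let $K\ge3$, $c^1,\dots,c^K\in\Xi$, $\varepsilon>0$ and $1/\log K\le\delta\le1$, and put*
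$$A(K,\delta)=C\Big(\frac{1+\log\log K}{\delta}\Big)^{1+1/r}.$$
*Then there is a tree map $\varphi$ with $\varphi_t(z)\in\{c_t^1,\dots,c_t^K\}$ for all $t$ and $z$, such that $|\varphi|\le K^{1+\delta}$ and*
$$D(z,\varphi(z))\le A(K,\delta)\,\varepsilon\qquad\text{whenever }\operatorname{dist}(z)\le\varepsilon. \tag{1}$$
*Given the stagewise distances, $\varphi$ can be constructed and evaluated deterministically with a number of real operations, including powers and logarithms, that is polynomial in $K$ and $T$.*

The proof is given in Section 3. The choice $\delta=1/\log K$ yields fewer than $3K$ scenarios with an error factor polylogarithmic in $K$. The next result shows that the trade-off between size and error is unavoidable, already for scalar data.

**Theorem 2** *Let $r\in[1,\infty]$, let $b\ge2$ be even, $m\in\mathbb N$ and $K=b^{mb}$. There are $K$ real-valued scenarios with $T=mb+1$ stages and an $\varepsilon>0$ such that every tree map satisfying*
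$$D(z,\varphi(z))<\tfrac1{256}\,b^{1+1/r}\varepsilon\qquad\text{whenever }\operatorname{dist}(z)\le\varepsilon \tag{2}$$
*has at least $2^{m/2-1}K$ scenarios.*

*Proof* Put $n=mb$ and $\varepsilon=(4m)^{1/r}$. For $u\in\{1,\dots,b\}^n$ let $c^u=(u,g(u))$, where the real numbers $g(u)$ differ pairwise by at least twice the right-hand side of (2).

Let $\varphi$ satisfy (2). We generate random vectors $u,v\in\{1,\dots,b\}^n$ successively. Given $v_1,\dots,v_{t-1}$, call stage $t$ *flat* if the function $a\mapsto\varphi_t(v_1,\dots,v_{t-1},a)$ is constant on $\{1,\dots,b\}$. Otherwise let $a_t$ be the smallest $a$ such that this function differs at $a$ and $a+1$, and call the pair $(a_t,a_t+1)$ a *shift*.

If stage $t$ is flat, or if $4m$ shifts have already been chosen, draw $(u_t,v_t)$ uniformly from the $b$ pairs $(a,a)$. Otherwise draw it uniformly from these pairs and the shift. The path $z=(v,g(u))$ always satisfies $D(z,c^u)\le\varepsilon$.

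The scenario $\varphi(z)$ determines $(u,v)$. Indeed, its last component determines $u$ by (2). Once $v_1,\dots,v_{t-1}$ are known, $u_t$ and $\varphi_t(z)$ show whether a shift was chosen at stage $t$, and hence determine $v_t$.

The right-hand side of (2) is at most $(b/4)(n/16)^{1/r}$. Thus fewer than $n/16$ stages have an error of $b/4$ or more. At a flat stage such an error occurs with conditional probability at least $1/2$. The expected number of flat stages is therefore at most $n/8$. The expected number of shifts is at most $n/(b+1)<m$.

By Markov's inequality, with probability at least $1/2$ there are at most $n/2$ flat stages and fewer than $4m$ shifts. Each outcome $(u,v)$ in this event has probability at most
$$b^{-n}(1+1/b)^{-n/2}\le K^{-1}2^{-m/2}.$$
The event therefore contains at least $2^{m/2-1}K$ outcomes, which give different scenarios. □

For $m\ge6$ and $\delta=1/(6b\log b)$ we have $\delta\ge1/\log K$ and $2^{m/2-1}>K^\delta$. In these examples a tree with $K^{1+\delta}$ scenarios needs an error factor at least of order
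$$\big(\delta\log(1/\delta)\big)^{-1-1/r}.$$
Hence the exponent of $1/\delta$ in Theorem 1 cannot be lowered, and the two bounds differ only by a power of $\log\log K$. We do not know whether the factor $\log\log K$ in Theorem 1 can be removed.

## 3 Forward Tree Construction

The algorithm reads a path $z$ forward in time and maintains a weight for each given scenario. It branches by asking whether a recent part of $z$ lies in a ball, and it reduces the weights of scenarios that conflict with the answer. The numerical constants are large and have not been optimized.

### 3.1 Steps, Weights and Tests

Put $\kappa=\delta/3$, $p=1+\kappa$ and $s_\ell=2^\ell/8$. Let $L$ be the smallest integer with $s_L>2\log K$. Then
$$L\ge5,\qquad 1/\kappa<2^L\le32\log K. \tag{3}$$
Let $\nu=\kappa\log K/(5L)$. For the *levels* $\ell=0,\dots,L-1$ define
$$\gamma_\ell=\varepsilon\,(2^\ell/\nu)^{1/r},\qquad \theta_\ell=\kappa\,e^{-5s_\ell-7}.$$

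We divide each stage into $q=\lceil\nu\rceil$ *steps*. At a step $\tau$ of stage $t$, each path has its stage-$t$ value, and distances are measured by $\tilde d_\tau=q^{-1/r}d_t$. For a set $B$ of steps, $D_B$ denotes the $\ell_r$-norm of the distances at the steps in $B$. Taking all $qT$ steps gives back $D$.

The state of the algorithm consists of the current step $\tau$, positive weights $w_1,\dots,w_K$ and, for each level $\ell$, a set $J_\ell$ of *marked* indices and an interval $B_\ell$ of steps ending at $\tau$. We write
$$w(G)=\sum_{j\in G}w_j,\qquad W=\sum_{j=1}^Kw_j,\qquad \Phi=\log(K/W).$$

A *test* is given by a level $\ell$, an index $i$ and a radius $\rho\in\{D_{B_\ell}(c^i,c^j):1\le j\le K\}$. It asks whether
$$D_{B_\ell}(z,c^i)\le\rho+2\gamma_\ell .$$

- The answer *yes* marks all $j\notin J_\ell$ with $D_{B_\ell}(c^i,c^j)>\rho+4\gamma_\ell$.
- The answer *no* marks all $j\notin J_\ell$ with $D_{B_\ell}(c^i,c^j)\le\rho$.

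Marking $j$ means adding it to $J_\ell$ and multiplying $w_j$ by $\theta_\ell$. By the triangle inequality, the correct answer marks $j$ only if
$$D_{B_\ell}(z,c^j)>2\gamma_\ell. \tag{4}$$
Let $W_{\rm yes}$ and $W_{\rm no}$ be the total weights after the two answers. The test is *admissible* if
$$W_{\rm yes}^p+W_{\rm no}^p\le W^p. \tag{5}$$
Admissibility depends only on the state.

**Algorithm 1** *(Forward construction with weights)*

[*Initialization*]
Set $\tau=1$, $w_j=1$ for all $j$, and $J_\ell=\emptyset$, $B_\ell=\{1\}$ for all $\ell$.

[*Branching*]
While an admissible test exists, take the first one in a fixed order and determine its answer for $z$. If this answer would lead to $W<K^{-\kappa}$, use the opposite answer. If both answers would do so, stop and complete the output with the values of $c^1$.

Perform the marking. Then *reset* each level $\ell$ for which $\lfloor\Phi/s_\ell\rfloor$ has increased, by setting $J_\ell=\emptyset$ and $B_\ell=\{\tau\}$.

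[*Median selection*]
When no admissible test remains, step $\tau$ is *completed*. For each $i$, let $\rho_\tau(i)$ be the smallest $\rho$ with
$$w(\{j:\tilde d_\tau(c^i_\tau,c^j_\tau)\le\rho\})>W/2.$$
Set $m_\tau=c^i_\tau$ for the first $i$ minimizing $\rho_\tau(i)$.

[*Output*]
If $\tau$ is the last step of stage $t$, let $\varphi_t(z)$ be the first value $c^i_t$ minimizing the $\ell_r$-norm of its distances to the $q$ medians of this stage. If $\tau<qT$, increase $\tau$ by one, add it to every $B_\ell$, and return to the branching step.

The output at stage $t$ depends only on answers that concern $z_1,\dots,z_t$. The tree is constructed in advance by following all possible answers.

### 3.2 Size of the Tree

**Proposition 1** *Algorithm 1 defines a tree map with $|\varphi|\le K^{1+\delta}$. It can be constructed and evaluated with polynomially many operations in $K$ and $T$.*

*Proof* Every state satisfies $W\ge K^{-\kappa}$, so $0\le\Phi<s_L$. Thus $\lfloor\Phi/s_\ell\rfloor$ takes at most $2^{L-\ell}$ values. Both terms on the left of (5) are positive, so each answer to an admissible test marks at least one index. An index is marked at most once at a level between two resets of that level. A run therefore contains at most $2^{L+1}K\le64K\log K$ tests.

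A state with total weight $W$ has at most $(WK^\kappa)^p$ complete continuations. This follows by backward induction: the bound is at least one, it is increasing in $W$, and by (5) it is preserved when both answers are followed. For the initial state it gives
$$|\varphi|\le K^{(1+\kappa)^2}\le K^{1+\delta}.$$
There are at most $K^2(64K\log K+qT)$ states in all runs together, and at most $LK^2$ tests are examined in each. □

### 3.3 Error Estimate

Fix a path $z$ and an index $*$ with $D(z,c^*)\le\varepsilon$, and consider the run for $z$.

The resets of level $\ell$ divide the run into *phases* of that level. The steps completed during a phase, if there are any, form a *window* of level $\ell$. We regard the whole run as one phase of level $L$. The following facts are immediate from the definitions.

(W1) The windows of level $\ell$ partition the set of steps, and there are at most $2^{L-\ell}$ of them.

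(W2) A window of level $\ell+1$ is the union of one or two windows of level $\ell$.

(W3) Weights never increase. Within a phase of level $\ell$, the total weight decreases by a factor of at most $e^{s_\ell}$.

(W4) For $\ell<L$, the set $B_\ell\setminus\{\tau\}$ consists of the earlier steps completed in the current phase. When the last step of a window $I$ of level $\ell$ is completed, $B_\ell=I$.

**Proposition 2** *Throughout the run, $w_*\ge K^{-\kappa}$. All answers used are correct, and the run does not stop early.*

*Proof* Suppose that all answers so far were correct, and apply the correct answer to the next test. At each step,
$$\tilde d_\tau(z_\tau,c^*_\tau)\le q^{-1/r}\varepsilon\le\gamma_0 .$$
Whenever $*$ is marked at level $\ell$, (4) therefore gives $D_{B_\ell\setminus\{\tau\}}(z,c^*)>\gamma_\ell$.

The index $*$ is marked at most once per phase of level $\ell$, and by (W4) the corresponding sets $B_\ell\setminus\{\tau\}$ are disjoint. Hence it is marked at level $\ell$ at most $(\varepsilon/\gamma_\ell)^r=\nu2^{-\ell}$ times if $r<\infty$, and never if $r=\infty$. Using (3), we obtain
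$$\log\frac1{w_*}\le\sum_{\ell=0}^{L-1}\nu2^{-\ell}\Big(5s_\ell+7+\log\frac1\kappa\Big)\le\nu\Big(\frac{5L}8+14+2\log\frac1\kappa\Big)\le5L\nu=\kappa\log K .$$
So the correct answer leads to $W\ge w_*\ge K^{-\kappa}$ and is used. The assertion follows by induction. □

For a window $I$, let $w^I$ and $W^I$ be the weights and their sum when its last step is completed. Define
$$\mu_I(\rho)=\frac{w^I(\{j:D_I(c^j,c^*)\le\rho\})}{W^I},\qquad R(I,h)=\min\{\rho\ge0:\mu_I(\rho)\ge e^{-h}\}.$$
The absence of admissible tests forces $\mu_I$ to grow.

**Proposition 3** *For every window $I$ of level $\ell<L$,*
$$R(I,s_\ell)\le R(I,4s_\ell+1)+92\gamma_\ell/\kappa .$$

*Proof* We omit the indices $\ell$ and $I$ and consider the state in which the last step of $I$ is completed. Each index in $J$ has been marked during the current phase, so $w(J)\le\theta e^sW$ by (W3). Put $\beta=2\theta e^s$.

Let $\rho$ satisfy $e^{-4s-1}\le\mu(\rho)\le e^{-s}$. Then $\beta\le\kappa\mu(\rho)/200$. Consider the test of this level with index $*$ and the largest permitted radius not exceeding $\rho$. By (W4),
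$$W_{\rm yes}/W\le\mu(\rho+4\gamma)+\beta,\qquad W_{\rm no}/W\le1-\mu(\rho)+\beta .$$
The test is not admissible, and $W_{\rm no}\le W$. Hence
$$(\mu(\rho+4\gamma)+\beta)^p>1-(W_{\rm no}/W)^p\ge\mu(\rho)-\beta .$$
Since $0<\mu(\rho)-\beta\le e^{-s}$ and $1-1/p\ge3\kappa/4$, this yields
$$\mu(\rho+4\gamma)\ge(\mu(\rho)-2\beta)\,e^{3\kappa s/4}\ge\Big(1-\frac{\kappa}{100}\Big)e^{3\kappa s/4}\mu(\rho)\ge e^{\kappa s/2}\mu(\rho),$$
where the last inequality uses $s\ge1/8$.

Starting from $\rho=R(I,4s+1)$, the function $\mu$ therefore reaches $e^{-s}$ after at most $\lceil2(3s+1)/(\kappa s)\rceil\le23/\kappa$ increments of length $4\gamma$. □

The next estimate passes from one level to the next without losing a constant factor. This is essential, because a constant factor per level would produce a power of $\log K$.

**Proposition 4** *Let $I$ be a window of level $\ell+1$, and let $(I_a)_a$ be the one or two windows of level $\ell$ contained in it. Then*
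$$\big|(R(I_a,4s_\ell+1))_a\big|_r\le R(I,s_{\ell+1}).$$

*Proof* Write $s=s_\ell$ and put
$$G=\{j:D_I(c^j,c^*)\le R(I,2s)\},\qquad G_a=\{j:D_{I_a}(c^j,c^*)<R(I_a,4s+1)\}.$$
Then $w^I(G)\ge e^{-2s}W^I$. By (W3) and the minimality in the definition of $R$,
$$w^I(G_a)\le w^{I_a}(G_a)<e^{-4s-1}W^{I_a}\le e^{-2s-1}W^I .$$
Since $2/e<1$, some $j\in G$ lies in none of the sets $G_a$. For this index,
$$\big|(R(I_a,4s+1))_a\big|_r\le\big|(D_{I_a}(c^j,c^*))_a\big|_r=D_I(c^j,c^*)\le R(I,2s).\qquad\square$$

**Proposition 5** *For every window $I$ of level $0$, the sequence $m=(m_\tau)$ of medians satisfies $D_I(m,c^*)\le6R(I,s_0)$.*

*Proof* Let $\tau\in I$, and let $w^\tau$ and $W^\tau$ be the weights and their sum at its completion. Two sets of weight greater than $W^\tau/2$ intersect. The choice of $m_\tau$ therefore gives $\tilde d_\tau(m_\tau,c^*_\tau)\le2\rho_\tau(*)$.

Put $G=\{j:D_I(c^j,c^*)\le R(I,s_0)\}$. By (W3),
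$$w^I(G)\ge e^{-1/8}W^I\ge e^{-1/4}W^\tau\ge\tfrac34W^\tau .$$
The indices with $\tilde d_\tau(c^j_\tau,c^*_\tau)<\rho_\tau(*)$ have $w^\tau$-weight, and hence $w^I$-weight, at most $W^\tau/2\le\frac23w^I(G)$.

Draw $j$ from $G$ with probabilities proportional to $w^I$. For each $\tau\in I$ we then have $\tilde d_\tau(c^j_\tau,c^*_\tau)\ge\rho_\tau(*)$ with probability at least $1/3$. For $r<\infty$ it follows that
$$\sum_{\tau\in I}\rho_\tau(*)^r\le3\,\mathbb E\,D_I(c^j,c^*)^r\le3R(I,s_0)^r .$$
For $r=\infty$ it follows that $\rho_\tau(*)\le R(I,s_0)$. In both cases the assertion holds. □

*Proof of Theorem 1* By Proposition 1 it remains to show (1). Let $S_\ell$ be the $\ell_r$-norm of the numbers $R(I,s_\ell)$, where $I$ ranges over the windows of level $\ell$. Proposition 2 gives $w_*/W\ge K^{-1-\kappa}\ge e^{-s_L}$, so $S_L=0$. Propositions 3 and 4, together with (W1) and (3), give
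$$S_\ell\le S_{\ell+1}+2^{(L-\ell)/r}\,\frac{92\gamma_\ell}{\kappa}\le S_{\ell+1}+\frac{92}{\kappa}\Big(\frac{160L}{\kappa}\Big)^{1/r}\varepsilon .$$
Summing over $\ell$ yields $S_0\le92\cdot160\,(L/\kappa)^{1+1/r}\varepsilon$.

By Proposition 5, the distance between $m$ and $c^*$ over all steps is at most $6S_0$. Since $c^*_t$ is a candidate in each output step, the distance between $m$ and $\varphi(z)$ is at most $6S_0$ as well. Hence
$$D(z,\varphi(z))\le\varepsilon+12S_0 .$$
As $L\le5(1+\log\log K)$ and $\kappa=\delta/3$, this proves (1). □

## 4 Mean Errors

Let $r<\infty$, let $\xi$ be a $\Xi$-valued process, and write
$$E(\varphi)=\big(\mathbb E\,D(\xi,\varphi(\xi))^r\big)^{1/r}.$$
For $\Xi_t=\mathbb R^d$ this is the distance $\|\xi-\varphi(\xi)\|_r$ used by Heitsch and Römisch. Put $\Delta=|(\max_{i,j}d_t(c^i_t,c^j_t))_t|_r$. Every map whose stage values are taken from the given scenarios satisfies
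$$D(z,\varphi(z))\le\operatorname{dist}(z)+\Delta\qquad(z\in\Xi). \tag{6}$$
Combining (1) and (6) gives the following estimate.

**Corollary 1** *The tree map of Theorem 1 satisfies*
$$E(\varphi)\le A(K,\delta)\,\varepsilon+\Big(\mathbb E\big[(\operatorname{dist}(\xi)+\Delta)^r\,\mathbf 1_{\{\operatorname{dist}(\xi)>\varepsilon\}}\big]\Big)^{1/r}. \tag{7}$$

For example, suppose that all paths of $\xi$ lie within $\varepsilon/2$ of the image of the unit ball of $\mathbb R^m$ under a $1$-Lipschitz map into $(\Xi,D)$, where $\varepsilon\le1$. Then $K\le(5/\varepsilon)^m$ scenarios make the last term in (7) vanish. The tree has at most $(5/\varepsilon)^{m(1+\delta)}$ scenarios for every $T$, even if the $m$ parameters are never observed.

If only the mean error of the scenario set is known, a larger tree gives a comparable mean error.

**Theorem 3** *Let $K\ge3$ and $\sigma=(\mathbb E\operatorname{dist}(\xi)^r)^{1/r}\in(0,\infty)$. Let $k$ be the smallest nonnegative integer with $2^k\sigma\ge\Delta$. Then there is a tree map $\psi$ with*
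$$|\psi|\le K^{2k+2},\qquad E(\psi)\le12A(K,1)\,\sigma .$$

*Proof* Write $A=A(K,1)$. For $i=0,\dots,k$, let $\varphi_i$ be the map of Theorem 1 with $\delta=1$ and radius $\varepsilon_i=2^{k-i}\sigma$. Set $\psi_0=\varphi_0$. At stage $t$, let $\psi_i(z)$ agree with $\varphi_i(z)$ if the distance between $\varphi_i(z)$ and $\psi_{i-1}(z)$ over the stages $1,\dots,t$ is at most $3A\varepsilon_i$, and with $\psi_{i-1}(z)$ otherwise.

Then $\psi=\psi_k$ is a tree map, and $D(\psi_i(z),\psi_{i-1}(z))\le3A\varepsilon_i$ for all $z$. Since $\psi(z)$ is a function of $\varphi_0(z),\dots,\varphi_k(z)$, it has at most $K^{2k+2}$ values.

Suppose that $\operatorname{dist}(z)\le\varepsilon_0$, and let $i$ be the largest index with $\operatorname{dist}(z)\le\varepsilon_i$. For $1\le l\le i$, (1) gives $D(\varphi_l(z),\varphi_{l-1}(z))\le3A\varepsilon_l$. By induction, $\psi_i(z)=\varphi_i(z)$. Hence
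$$D(z,\psi(z))\le A\varepsilon_i+3A\sum_{l>i}\varepsilon_l\le4A\varepsilon_i\le4A(\sigma+2\operatorname{dist}(z)).$$
If $\operatorname{dist}(z)>\varepsilon_0\ge\Delta$, the last bound follows from (6). Taking $L_r$-norms completes the proof. □

Some dependence of the size on $\Delta/\sigma$ or on $T$ is necessary in a bound of this type. To see this, let $a\ge3$. For $s=1,\dots,T$ give probability $a^{-rs}$ to the real path $z^s_t=a^t\mathbf 1_{\{t\ge s\}}$, and give the remaining probability to $z^{T+1}=0$. The two scenarios $0$ and $z^1$ achieve $\sigma\le(2T)^{1/r}/a$.

A tree map with at most $T$ scenarios identifies two paths $z^s$ and $z^{s'}$ with $s<s'$. By nonanticipativity it assigns the same value to $z^s$ and $0$ at stage $s$. Both paths have probability at least $a^{-rs}$, so $E(\varphi)\ge1/2$, however large $a$ is.

## 5 Application to Multi-stage Stochastic Programs

A small path error alone does not control optimal values, since the tree may lose information about the future. Theorem 1 allows arbitrary stagewise metrics, so the relevant information can be included in the distance. We give two ways of doing this.

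### 5.1 Programs with Lipschitz Cost-to-Go Functions

Let $r=1$ and let $\xi$ be a Markov process. The latter is no restriction, because $\xi_t$ may stand for the whole history. Consider
$$v=\inf\Big\{F(x)=\mathbb E\sum_{t=1}^Tf_t(\xi_t,x_{t-1},x_t)\ :\ x_t\in X_t(x_{t-1}),\ x\text{ adapted to }\xi\Big\}. \tag{8}$$
Here $x_0$ is given, the sets $X_t(\cdot)$ are nonempty and not random, and the costs are bounded and measurable. Put $M=\sum_t(\sup f_t-\inf f_t)$. Convexity is not required. We impose two conditions.

(B1) The dynamic programming recursion $V_{T+1}=0$,
$$Q_t(y,x',x)=f_t(y,x',x)+\mathbb E[V_{t+1}(\xi_{t+1},x)\mid\xi_t=y],\qquad V_t(y,x')=\min_{x\in X_t(x')}Q_t(y,x',x)$$
defines measurable functions, the minima are attained, and $v=\mathbb EV_1(\xi_1,x_0)$.

(B2) The functions $f_t$ and $Q_t$ are $1$-Lipschitz in $y$ with respect to $d_t$, for all decisions.

For Euclidean data with Lipschitz costs and cost-to-go functions, $d_t$ can be a multiple of the norm. In general, one may define $d_t(y,y')$ as the supremum of the differences of these functions at $y$ and $y'$, taken over all decisions and over a family of programs. One tree then serves the whole family.

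Let $\varphi$ be the map of Theorem 1. Draw $n$ independent paths of $\xi$, independently of the given scenarios, and give each scenario of $\varphi$ its relative frequency. Let $v_n$ be the optimal value of (8) on this tree. A *tree policy* prescribes a feasible decision at every node and is applied to $\xi$ through $\varphi$.

**Theorem 4** *Under (B1) and (B2),*
$$\mathbb E|v_n-v|\le3E(\varphi)+\frac M2\sqrt{\frac{K^{1+\delta}}n},$$
*where $E(\varphi)$ satisfies (7). If $\hat x$ is an optimal tree policy for the sampled tree, then*
$$\mathbb EF(\hat x)-v\le4E(\varphi)+M\sqrt{\frac{K^{1+\delta}}n}.$$

*Proof* Let $F_n$ be the objective on the sampled tree. Let $\eta$ be the total variation distance between the sampled and the true scenario probabilities $\pi_i$. By (B2), every tree policy satisfies
$$|F_n(x)-F(x)|\le E(\varphi)+M\eta. \tag{9}$$
Moreover, $\mathbb E\eta\le\frac12\sum_i\sqrt{\pi_i/n}\le\frac12\sqrt{|\varphi|/n}$.

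Define a tree policy $\bar x$ by letting $\bar x_t$ minimize $Q_t(\varphi_t(\xi),\bar x_{t-1},\cdot)$ over $X_t(\bar x_{t-1})$. Telescoping in (B1) and then applying (B2) gives
$$F(\bar x)-v=\sum_{t=1}^T\mathbb E\big[Q_t(\xi_t,\bar x_{t-1},\bar x_t)-V_t(\xi_t,\bar x_{t-1})\big]\le2E(\varphi).$$
Every tree policy is feasible in (8). Hence (9) implies
$$v-E(\varphi)-M\eta\le v_n\le v+3E(\varphi)+M\eta,\qquad F(\hat x)\le v_n+E(\varphi)+M\eta .$$
Taking expectations proves both assertions. □

For this class of programs, Theorem 4 is a finite-sample counterpart of the iterated limit in Heitsch and Römisch (2011, Theorem 3). The number of sample paths is governed by the size $K$ of an ordinary cover of the paths.

### 5.2 Linear Programs and the Filtration Distance

Consider the linear program of Heitsch and Römisch (2011) with only right-hand sides random, $r<\infty$, and optimal value $v(\xi)$. Assume their conditions (A1)–(A3), namely $\xi\in L_r$, local relatively complete recourse and locally uniform level-boundedness. Assume also that the first-stage set is nonempty and bounded and that a solution $x$ exists.

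By the stability theorem of Heitsch et al. (2006), in the form (14.5) and (14.8) of Heitsch and Römisch (2011), there are $\Lambda,\delta_0>0$ such that
$$|v(\xi)-v(\tilde\xi)|\le\Lambda\Big(\|\xi-\tilde\xi\|_r+\sum_{t=2}^{T-1}\big\|x_t-\mathbb E[x_t\mid\mathcal F_t(\tilde\xi)]\big\|_r\Big) \tag{10}$$
for every $\xi$-adapted $\tilde\xi$ with $\|\xi-\tilde\xi\|_r\le\delta_0$. Here $\mathcal F_t(\tilde\xi)=\sigma(\tilde\xi_1,\dots,\tilde\xi_t)$, and the sum bounds the filtration distance.

Equip the values of the joint process $\zeta=(\xi,x)$ with the stagewise metric $|\xi_t-\xi_t'|+2T^{1-1/r}|x_t-x_t'|$.

**Corollary 2** *Under these assumptions, let $\varphi$ be a tree map for $\zeta$, such as that of Corollary 1 or Theorem 3, with mean error $E(\varphi)<\bar E\le\delta_0$. Then there is a $\xi$-adapted tree $\xi_{\rm tr}$ with at most $|\varphi|$ scenarios and*
$$|v(\xi)-v(\xi_{\rm tr})|\le2\Lambda\bar E .$$

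*Proof* The process $\varphi(\zeta)=(\tilde\xi,\tilde x)$ is $\xi$-adapted. Perturb the node values of $\tilde\xi$ slightly, so that different nodes of $\varphi(\zeta)$ at each stage have different values. This gives a process $\xi_{\rm tr}$ with $\|\xi-\xi_{\rm tr}\|_r\le\bar E$ to which $\tilde x$ is adapted. Conditional expectation is a contraction in $L_r$, so the sum in (10) is at most
$$2\sum_t\|x_t-\tilde x_t\|_r\le2T^{1-1/r}\|x-\tilde x\|_r\le E(\varphi).\qquad\square$$

Thus both terms of the stability estimate are controlled by an ordinary quantization of $(\xi,x)$, in which no filtration appears. Corollary 2 is an existence statement, since it involves a solution, and the constant $\Lambda$ may depend on $T$.
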